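# Time Complexity of Path-Formulated Optimal Routing with a Fixed Random Update Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-formulated routing algorithms are commonly run by sweeping through the origin-destination pairs in one fixed order. This paper determines the worst-case convergence rate, uniformly in the size of the network, when that order is drawn at random once. Link utilizations, capacity ratios and demands are assumed bounded. Each update must give sufficient decrease, as gradient projection does when boundedly many paths are active.

The rate is governed by the *spread* $B$, the demand-weighted ratio of the number of links a pair may use to its hop distance. Suppose $k$ exceeds a polylogarithm of the hop distances and path counts. Then, with probability tending to one in $k$, the relative error after $k$ sweeps is $O(\sqrt B/\log k)$ from every initial routing. The numbers of nodes, links and pairs do not otherwise enter.

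This rate is optimal. There are M/M/1 networks with prescribed path lists on which every fixed order has an initial routing with error $\Omega(\min\{1,\sqrt B/\log k\})$. Under the same assumptions, a badly chosen order has no size-independent rate, while a new random order in each sweep gives expected error $O(k^{-1/2})$.

## I. INTRODUCTION AND PROBLEM FORMULATION

### A. Basics

Antonio, Tsai and Huang [1] set out to explain why the iteration count of path-formulated gradient projection (PFGP) hardly grows with the network. They studied simultaneous updates, with a stepsize inversely proportional to the number of origin-destination (OD) pairs. In practice the method is usually run in Gauss–Seidel fashion [3], [4]. The pairs are updated one at a time with a constant stepsize, and the same order is reused in every sweep. The same schedule arises in a distributed network whose pairs use timers with a common period and see current link flows.

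This paper asks whether that form of the algorithm has a convergence rate independent of the network size. Under the assumptions of Section IV, the answer depends on how the order is chosen.

| Update order | Worst-case relative error after $k$ sweeps |
|---|---|
| Fixed, chosen adversarially | $\Theta(1)$ |
| Fixed, drawn at random once | $\Theta(\min\{1,\sqrt B/\log k\})$ |
| Drawn again in every sweep | $O(k^{-1/2})$ in expectation |

The middle row is the main result. For bounded spread, one random draw removes the dependence on size, apart from a polylogarithmic initial period. However, accuracy $\epsilon$ then takes $e^{\Theta(1/\epsilon)}$ sweeps in the worst case, and no other fixed order does better.

### B. Formulation of the Optimal Routing Problem

The network is a directed graph, and parallel links are allowed. Each OD pair $w\in\mathcal W$ has a demand $r_w>0$ and a list $\mathcal P_w$ of simple paths. The list may contain all paths from origin to destination, or only prescribed ones.

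A routing consists of flows $x_p\ge0$ with $\sum_{p\in\mathcal P_w}x_p=r_w$. A path is *active* if $x_p>0$. Let $f_w$ be the vector of link flows due to pair $w$, and let $F=\sum_w f_w$. The objective is to minimize

$$D(F)=\sum_e D_e(F_e).\tag{1}$$

The principal example is the M/M/1 cost $D_e(F_e)=F_e/(C_e-F_e)$.

## II. THE GAUSS–SEIDEL PFGP ALGORITHM

The *length* of link $e$ is $D_e'(F_e)$. When pair $w$ is updated, it finds a shortest path $\bar p\in\mathcal P_w$ under the current lengths. Let $a_p$ be the amount by which $p$ is longer than $\bar p$. Let $H_p$ be the sum of $D_e''(F_e)$ over the links that lie on exactly one of $p$ and $\bar p$. The PFGP update moves the amount

$$s_p=\min\{x_p,\ \alpha a_p/H_p\}\tag{2}$$

from each active path $p\ne\bar p$ to $\bar p$, where $\alpha$ is the stepsize. A *sweep* updates every pair once.

The upper bounds also cover two other rules. *Flow deviation* minimizes $D$ on the segment from $f_w$ to the flow that uses only $\bar p$. *Exact minimization* minimizes $D$ over all flows of pair $w$.

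## III. GENERAL TIME COMPLEXITY ISSUES

### A. Basics

A sweep costs one shortest path computation per pair, so the issue is the number of sweeps. If a sweep lowers the cost very little, then each pair was nearly optimal *at the moment of its own update*. This does not make the routing nearly optimal. Many small pairs can carry the link flows around a large loop while each of them is almost indifferent to its own move.

A fresh random order prevents this, because the next pair is a fair sample of those remaining. A reused order gives no such independence, since the state is a function of the order.

### B. The Role of Time Scales

The following heuristic lies behind both bounds. In a random order, each short stretch of a sweep contains a representative sample of the pairs. Both the flow that such a stretch removes and the flow that it adds are nearly shortest. Their total lengths must therefore change at the same rate. If the link flows were smooth in time, strong convexity would force them to stand still.

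So motion on one time scale can persist only if it is supported by motion on finer scales. In $k$ sweeps, about $\log k$ scales can be resolved. The upper bound adds up the constraints from these scales, and the lower bound builds an oscillation that uses all of them.

## IV. THE COMPLEXITY OF THE CONVERGENCE RATE

### A. Notation

- $h_w$: the least number of links on a path in $\mathcal P_w$.
- $\mathcal L_w$: the set of links on paths in $\mathcal P_w$.
- $Z=\sum_w r_wh_w$.
- $B=\sum_w r_w|\mathcal L_w|/Z\ge1$: the *spread*.
- $\Lambda=\log_2\big(4\max_w h_w\cdot\max_w|\mathcal P_w|\big)$.
- $g_w=\sum_{p\in\mathcal P_w}x_pa_p$: the gap of pair $w$, evaluated just before its update unless stated otherwise.
- $E^{(k)}=(D^{(k)}-D^*)/D^*$: the relative error after $k$ sweeps, where $D^*$ is the optimal cost.

If each pair has at most $M$ paths, each with $O(h_w)$ links, then $B=O(M)$. The norm $\|\cdot\|$ is Euclidean. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on the constant $\kappa$ below.

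### B. Assumptions

**(A1)** Every $r_w\le1$. Every $D_e$ is twice continuously differentiable, with $D_e(0)=0$, $D_e'\ge1$ and $D_e''\ge1$.

**(A2)** There is a constant $\kappa\ge1$ such that the following hold throughout the run. Every $F_e\le1$. Both $D_e'$ and $D_e''$ are at most $\kappa$ on $[0,F_e+1/\kappa]$. Every active path of $w$ is *short*, meaning that it has at most $\kappa h_w$ links.

**(A3)** There is $\theta\in(0,1]$ such that an update changing $f_w$ by $\Delta$ lowers $D$ by at least
$$\theta\max\{\|\Delta\|^2,\ g_w^2/(r_wh_w)\}.$$

For M/M/1 costs, take the largest capacity as the unit of flow. Then (A1) says that no demand exceeds that capacity. Assumption (A2) is the bounded utilization assumption of [1], with $\kappa$ depending on the utilization bound and the capacity ratio. Shortest paths are always short, so its last clause restricts only the initial routing.

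Proposition 1 in the Appendix verifies (A3) for flow deviation and for exact minimization. It also verifies (A3) for PFGP, with $\theta=\alpha/(4\kappa^2)$, when each pair has at most $P$ active paths and $\alpha\le1/(\kappa P)$.

Assumptions (A1) and (A2) give

$$Z\le D^*\le D(F)\le\kappa^2Z,\qquad \|F\|_1\le\kappa Z,\qquad g_w\le\kappa^2r_wh_w.\tag{3}$$

### C. The Dynamics of the Link Lengths

Consider $k$ sweeps, where $\theta k\ge\Lambda^{22}$. Put

$$R=\lfloor\log_2(\theta k)/352\rfloor,\qquad \sigma=2^{-16R},$$

and suppose $R\ge1$. Then $\theta k\ge\sigma^{-22}$ and $\Lambda\lesssim1/\sigma$.

Generate the order by giving each pair an independent uniform time in $[0,1)$. Cut each sweep into $1/\sigma$ *blocks* of duration $\sigma$, and number the blocks of the run $i=0,\dots,I-1$, where $I=k/\sigma$.

Call a pair *small* if $r_w\le\sigma^{20}$. Let $B_e=\sum_{w:\,e\in\mathcal L_w}r_w$, so that $\sum_eB_e=BZ$. Call a link *popular* if $B_e>\sigma^{-1/2}$, and *ordinary* otherwise. At most $\sqrt\sigma BZ$ links are popular.

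For block $i$, define the following vectors indexed by the links.

- $\ell_i$: the lengths at the start of the block, with the entries of popular links replaced by $\kappa$.
- $v_i^-$ and $v_i^+$: the total flow of the block's small pairs before and after their updates.
- $\zeta_i$: the sum of the coordinatewise absolute changes made by its other pairs.
- $y_i=v_i^-+v_i^++\zeta_i$. The total variation of $F_e$ during the block is at most $y_{i,e}$.

**Lemma 1:** With probability at least $1-C\sqrt\sigma$, every run satisfying (A1)–(A3) has the following two properties. First,

$$\sum_{\text{updates}}g_w+\sum_i\big(\|v_i^-\|^2+\|v_i^+\|^2+\|\zeta_i\|_1\big)\lesssim k\sigma BZ.\tag{4}$$

Second, for $1\le u\le1/\sigma$, with indices taken modulo $I$,

$$\sum_i\|\ell_{i+u}-\ell_i\|^2\lesssim\sum_{0\le t<u}\Big|\sum_i\langle\ell_{i+t}-\ell_i,\ v^-_{i+t}-v^-_i\rangle\Big|+uk\sqrt\sigma BZ.\tag{5}$$

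The proof is in the Appendix. The next lemma combines the inequalities (5) across time scales.

**Lemma 2:** If (4) and (5) hold and $s=2^{-R}/\sigma$, then

$$\frac1{s^2}\sum_i\|\ell_{i+s}-\ell_i\|^2\lesssim\frac{k\sigma BZ}{R^2}.$$

*Proof:* Let $\hat\ell(\omega)$ and $\hat v(\omega)$, with $\omega\in(-\pi,\pi]$, be the unitary Fourier transforms of $(\ell_i)$ and $(v_i^-)$ on $\mathbb Z_I$. For an integer $1\le s\le1/\sigma$, put $m_s(\omega)=\min\{|\omega|,1/s\}$ and

$$A(s)=\sum_\omega m_s^2\|\hat\ell\|^2.$$

The multiplier $4\sin^2(u\omega/2)$ is at most $4s^2m_s^2$ for $u\le s$. Its average over $u=1,\dots,s$ is at least a constant times $s^2m_s^2$. Averaging (5) over these $u$ therefore gives

$$A(s)\lesssim\sum_\omega s\,m_s^2\,\|\hat\ell\|\,\|\hat v\|+k\sqrt\sigma BZ/s.\tag{6}$$

For $0\le j\le4R$, let
$$s_j=2^{-j}/\sigma,\qquad A_j=A(s_j)/(k\sigma BZ),\qquad Y_j=A_0+\dots+A_j.$$
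The sequence $A_j$ is nondecreasing. Summing two geometric series shows that $\sum_{t\le j}s_tm_{s_t}^2\lesssim m_{s_j}$. Add (6) over $s_0,\dots,s_j$, and apply the Cauchy–Schwarz inequality and (4). Since $2^j\sqrt\sigma\le2^{-4R}$, the result is

$$Y_j\le C\big(\sqrt{A_j}+2^{-4R}\big).\tag{7}$$

Suppose $Y_{2R}>2C\,2^{-4R}$. Then $Y_j\le2C\sqrt{A_j}$ for $2R<j\le4R$, and so

$$\frac1{Y_{j-1}}-\frac1{Y_j}\ge\frac{A_j}{Y_j^2}\ge\frac1{4C^2}.$$

Summing over these $j$ gives $Y_{2R}\lesssim1/R$. The same bound is immediate if $Y_{2R}\le2C\,2^{-4R}$. By monotonicity, $A_R\le Y_{2R}/R\lesssim1/R^2$. The left side of the lemma is at most $4A(s_R)$. □

### D. The Main Results

**Theorem 1:** Let the order be drawn uniformly at random once, and let $\theta k\ge\Lambda^{22}$. With probability at least $1-C(\theta k)^{-1/44}$, every run in that order that satisfies (A1)–(A3) has

$$E^{(k)}\le\frac{C\sqrt B}{\log(\theta k)}.$$

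The constant $C$ depends only on $\kappa$. The initial routing may depend on the order.

*Proof:* If $R=0$, the claim follows from (3). Otherwise assume the event of Lemma 1, and let $s=2^{-R}/\sigma$.

Fix a sweep other than the last. Let $o_e$ be the difference between the largest and smallest length of link $e$ during that sweep. For an ordinary link, compare its length during block $i$ with the average of $\ell_{i,e},\dots,\ell_{i+s-1,e}$. Consecutive averages differ by $(\ell_{i+s,e}-\ell_{i,e})/s$. Hence, with $i$ ranging over the sweep,

$$o_e\le\sum_i\frac{|\ell_{i+s,e}-\ell_{i,e}|}{s}+2\kappa\min\Big\{1,\ \max_i\sum_{0\le t<s}y_{i+t,e}\Big\}.$$

Writing $\sum'$ for a sum over this sweep and the next, the Cauchy–Schwarz inequality gives

$$o_e^2\lesssim\frac1{\sigma s^2}\sum_i|\ell_{i+s,e}-\ell_{i,e}|^2+s{\sum_i}'\big((v^-_{i,e})^2+(v^+_{i,e})^2\big)+{\sum_i}'\zeta_{i,e}.$$

The popular links contribute at most $\kappa^2\sqrt\sigma BZ$ to $\|o\|^2$. By Lemma 2 and (4), the average of $\|o\|^2$ over the first $k-1$ sweeps is

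$$\lesssim BZ\,(R^{-2}+2^{-R}+\sqrt\sigma)\lesssim BZ/R^2.$$

Let $F=\sum f_w$ be the flow at the start of the sweep, and let $F^*=\sum f_w^*$ be optimal. Under the lengths seen by $w$ at its update, the total length of $f_w$ exceeds that of $f_w^*$ by at most $g_w$. By convexity,

$$D(F)-D^*\le\sum_w\langle\nabla D(F),f_w-f_w^*\rangle\le\sum_wg_w+\langle o,F+F^*\rangle.$$

By (A1), $\|F\|^2\le2D(F)$, and likewise for $F^*$. Thus $\|F+F^*\|\lesssim\sqrt Z$. Average over the sweeps, using (4) and the fact that $D$ never increases. This gives
$$D^{(k)}-D^*\lesssim\big(\sigma B+\sqrt B/R\big)Z.$$
If $\sqrt B\le R$, the second term dominates. If $\sqrt B>R$, the claim follows from (3). □

The lower bound rests on a sequence of paths in which each path is shortest when its $N$ predecessors carry the traffic.

**Lemma 3:** There are absolute constants $c>0$, $k_0$ and $b_0$ with the following property. Let $k\ge k_0$, let $b$ be a power of two in $[b_0,\log^2k]$, and let $\rho\in[1/(2b),1/8]$. Let $N$ be the power of two in $[k^3,2k^3)$, and put

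$$r=\rho b/N,\qquad h=N^4,\qquad \Gamma=c\rho\min\{1,\sqrt b/\log k\}.$$

There is a series of $h$ stages, each consisting of $b$ parallel branches of one or two unit-capacity M/M/1 links. It has end-to-end paths $X_i$, $-N\le i<2kN$, such that the following hold when each of $X_{i-N},\dots,X_{i-1}$ carries flow $r$.

(a) For $0\le i\le2kN$, every link flow is at most $1/2$.

(b) For $0\le i<2kN$ and every $j$, the path $X_j$ is longer than $X_i$ by at least $\Gamma h|j-i|/(kN)$.

If (b) is required only for $j\equiv i\pmod N$, one may take $\Gamma=c\rho$.

The proof is in the Appendix.

**Theorem 2:** There are absolute constants $c>0$, $k_0$ and $B_0$ such that the following holds for all $k\ge k_0$ and $B\ge B_0$. The update rule is flow deviation, or PFGP with any stepsize in $[1/k,1]$.

(i) There is an M/M/1 instance of spread at most $B$ on which **every** fixed order has an initial routing with
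$$E^{(k)}\ge c\min\{1,\sqrt B/\log k\}.$$

(ii) There is an M/M/1 instance of spread at most $B_0$ on which **some** fixed order has an initial routing with $E^{(k)}\ge c$.

The instances have unit capacities, prescribed path lists and size polynomial in $k$. In these runs the utilization is at most $1/2$, each pair has one active path, and (A1)–(A3) hold with absolute constants.

*Proof:* Apply Lemma 3 with $\rho=1/8$, taking $b$ to be the largest power of two not exceeding $\min\{B/2,\log^2k\}$. Create $N$ pairs of demand $r$, each with its own access link to the first stage. Give every pair the whole list of paths $X_j$. The spread is at most $2b$.

Fix any order. Start the pair in position $l\in\{0,\dots,N-1\}$ on $X_{l-N}$. We show by induction that update $i$ moves an entire demand from $X_{i-N}$ to $X_i$.

By (b), $X_i$ is the unique shortest path, and the old path has excess $a_p\ge\Gamma h/k$. By (a), the second derivative of $D$ along the move is at most $64h$. For large $k$,
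$$a_p/(64hk)\ge\Gamma/(64k^2)\ge r.$$
So both rules move the whole demand, and the cost falls by at least $ra_p/2$. This also verifies (A3), because $\|\Delta\|^2\le4hr^2$, $g_w=ra_p$ and $a_p=O(h)$.

Sweeps $k+1,\dots,2k$ lower the cost by at least $Nr\Gamma h/2$, while $D^*=O(Nrh)$. Hence $E^{(k)}=\Omega(\Gamma)$, which proves (i).

For (ii), take $b$ constant, give the pair in position $l$ only the paths $X_j$ with $j\equiv l\pmod N$, and use the last sentence of Lemma 3. □

These instances have $\Lambda=O(\log k)$. Theorem 1 therefore applies to them for large $k$, and the two theorems match in both $B$ and $k$. The next statement is included for comparison.

**Theorem 3:** Suppose each sweep uses a fresh uniformly random order, no update depends on future draws, and (A1)–(A3) hold almost surely. Then $\mathbb E\,E^{(k)}\lesssim(\theta k)^{-1/2}$, whatever the spread.

*Proof:* Let $N=|\mathcal W|$ and $e_t=\mathbb E(D^{(t)}-D^*)/Z$. After $i$ updates of sweep $t$, evaluate all gaps at the current lengths. By convexity, their sum is at least $D^{(t)}-D^*$. By (3), the pairs already updated contribute at most $\kappa^2Zi/N$ in expectation.

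The next pair is uniform among the others. By (A3) and the Cauchy–Schwarz inequality, its expected decrease is at least $\theta/(NZ)$ times the square of their total gap. Jensen's inequality now gives

$$e_{t-1}-e_t\ge\frac\theta N\sum_{i=0}^{N-1}\big(e_t-\kappa^2i/N\big)_+^2\ge\frac{\theta e_t^3}{3\kappa^2}.$$

Since $e_t\le\kappa^2$, it follows that $e_t^{-2}-e_{t-1}^{-2}\gtrsim\theta$ whenever $e_t>0$. □

### E. Summary of the Results

**Corollary 1:** Under (A1)–(A3), a single random order reaches relative error $\epsilon$ with probability at least $1-\delta$ within
$$\Big\lceil\theta^{-1}\max\big\{e^{C\sqrt B/\epsilon},\ \Lambda^{22},\ (C/\delta)^{44}\big\}\Big\rceil$$
sweeps. For small $\epsilon$ and $B\ge B_0$, there are instances of spread at most $B$ on which PFGP needs $e^{\Omega(\sqrt B/\epsilon)}$ sweeps in every fixed order, from some initial routing.

Taking $B=\log^2k$ in Theorem 2 shows that the dependence on the spread cannot be removed.

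**Corollary 2:** There are $n$-node instances of spread $O(\log^2n)$ on which PFGP needs $n^{\Omega(1)}$ sweeps to reach a certain constant relative error. This holds for every fixed order, from some initial routing.

Finally, take $b$ constant and $\rho=1/(2b)$ in the proof of Theorem 2. The total demand is then $1/2$, so (A2) holds for every routing, and Theorem 3 applies to the same instance.

**Corollary 3:** For each small $\epsilon$ there is an M/M/1 instance on which flow deviation behaves as follows. With a new random order in each sweep, it reaches expected error $\epsilon$ in $O(\epsilon^{-2})$ sweeps from any initial routing. With any fixed order, it needs $e^{\Omega(1/\epsilon)}$ sweeps from some initial routing.

## V. COMPARISON WITH PREVIOUS RESULTS AND CONCLUSIONS

### A. Comparison with Previous Results

The bound in [1] concerns simultaneous updates, and its constant deteriorates as the smallest demand decreases. It also needs a correction. On $m$ disjoint copies of one network the stated bound is unchanged, while the prescribed stepsize is $O(1/m)$, so $\Omega(m)$ iterations are needed. The companion work [2] assumes a bound on the number of active paths and compares the Jacobi and Gauss–Seidel rules. Theorem 1 allows arbitrarily small demands, which is the case when a growing number of pairs share each link.

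Bertsekas and Gafni [5] prove linear convergence with instance-dependent constants. The general bounds for cyclic block methods [6], [7] grow with the number of blocks or with a global Lipschitz constant. Sun and Ye [8] show that such a loss is real for the worst order on quadratics, and Theorem 2(ii) is a routing analogue. Theorem 3 is in the spirit of the randomized block method of [9]. The flow algorithms of [14] and [15] obtain few rounds by limiting how much of a commodity moves at once, whereas (2) may move a whole demand.

The closest work on a single random order is that of Oswald and Zhou [10]. They treat unconstrained positive semidefinite systems, with bounds that depend on the spectrum. Shalev-Shwartz and Zhang [11] report experiments in which one fixed random order is much slower than reshuffling for dual coordinate ascent. For stochastic gradient descent, Safran and Shamir [12] study polynomial differences between the two schemes. For Kaczmarz iterations on isotropic Gaussian data, a single shuffle can even be the better choice [13]. We know of no earlier logarithmic rate for a single shuffle, or exponential separation from reshuffling.

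Two ideas in the proofs are borrowed. The net in Proposition 2 follows Zhang's construction of covers from mistake bounds [16]. The summation over scales in Lemma 2 is in the tradition of quantitative differentiation [17].

### B. Conclusions

For bounded spread, and under (A1)–(A3), almost every fixed order gives Gauss–Seidel routing a size-independent rate after a polylogarithmic initial period. That rate is $1/\log k$, and reshuffling improves it exponentially. No attempt has been made to optimize the constants.

Three questions remain open. The lower bound uses long prescribed paths and an initial routing adapted to the order, so a start chosen independently of the order may converge faster. The lower bound does not cover exact minimization. Finally, when all paths are allowed the spread can be large, and the present results do not determine the rate in that case.

## APPENDIX

The first three propositions lead to Lemma 1, and the fourth leads to Lemma 3.

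**Proposition 1:** Assume (A1) and (A2). PFGP with at most $P$ active paths per pair and $\alpha\le1/(\kappa P)$ satisfies (A3) with $\theta=\alpha/(4\kappa^2)$. Flow deviation and exact minimization satisfy (A3) with $\theta=1/(4\kappa^3)$.

*Proof:* For PFGP, $H_p$ is at least the number of links on exactly one of $p$ and $\bar p$. Thus
$$\|\Delta\|^2\le P\sum s_p^2H_p\le P\alpha\sum s_pa_p.$$
The decrease is at least
$$\sum s_pa_p-\tfrac\kappa2\|\Delta\|^2\ge\tfrac12\sum s_pa_p\ge\tfrac12\|\Delta\|^2.$$
Since $x_p\le1$, $H_p\le2\kappa^2h_w$ and $a_p\le\kappa^2h_w$,
$$\sum s_pa_p\ge\frac{\alpha}{2\kappa^2h_w}\sum x_pa_p^2\ge\frac{\alpha g_w^2}{2\kappa^2r_wh_w}.$$

For the other two rules, optimality and $D_e''\ge1$ give a decrease of at least $\|\Delta\|^2/2$. The flow deviation direction has slope $-g_w$ and squared norm at most $2\kappa r_wh_w$. A step of size $g_w/(2\kappa^3r_wh_w)\le1/(2\kappa)$ along it lowers $D$ by at least $g_w^2/(4\kappa^3r_wh_w)$. □

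*Additional Notation:* Let $\lambda_w(\ell)$ be the least $\ell$-length of a short path in $\mathcal P_w$. If all entries of $\ell$ lie in $[1,\kappa]$, this is also the minimum over all of $\mathcal P_w$.

Let $\ell^\circ_e$ equal $D_e'(0)$ on ordinary links and $\kappa$ on popular links. Let $\mathcal V$ be the set of vectors with entries in $[1,\kappa]$ and $\|\ell-\ell^\circ\|^2\le\kappa^3Z$. By (A2) and (3), every $\ell_i$ lies in $\mathcal V$.

Let $G_i(\ell)$ be the sum of $r_w\lambda_w(\ell)$ over the small pairs of block $i$, and let $G(\ell)$ be the same sum over all small pairs. Put

$$\delta_i=\sup_{\ell\in\mathcal V}\big|G_i(\ell)-G_i(\ell^\circ)-\sigma\big(G(\ell)-G(\ell^\circ)\big)\big|.$$

Let $b_{i,e}$ be the total demand of the small pairs of block $i$ that have $e\in\mathcal L_w$. Both $\delta_i$ and $b_i$ are independent of the run and repeat from sweep to sweep.

**Proposition 2:** $\mathbb E\,\delta_i\lesssim\sigma^2Z$.

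*Proof:* Split the small pairs into classes $r/2<r_w\le r$, $H\le h_w<2H$, where $r$ and $H$ are powers of two. Consider a class of $N'$ pairs, with $Z'=\sum r_wh_w\ge N'rH/2$. Put $\eta=\sigma^2$ and $M=\max_w|\mathcal P_w|$.

Given $\ell\in\mathcal V$, start from $\tilde\ell=\ell^\circ$. Suppose some short path of the class has $\ell$-length and $\tilde\ell$-length differing by more than $\eta H$. Change $\tilde\ell$ by $\eta/(2\kappa)$ on each link of that path, in the direction that reduces the difference. The path has at most $2\kappa H$ links, so $\|\ell-\tilde\ell\|^2$ falls by at least $\eta^2H/(2\kappa)$. The process therefore stops within $U=2\kappa^4Z/(\eta^2H)$ steps. At that point $|\lambda_w(\ell)-\lambda_w(\tilde\ell)|\le\eta H$ throughout the class.

The output $\tilde\ell$ is determined by a multiset of at most $U$ signed paths. The logarithm of the number of possible outputs is thus at most
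$$U\log\big(e(1+2N'M/U)\big)\lesssim U\log(2M/r).$$

For a fixed output, the contribution of the class to the deviation is a sum of $N'$ independent centered terms, each of size $\lesssim rH$. It vanishes for the output $\ell^\circ$. By Hoeffding's maximal inequality, the class contributes to $\mathbb E\,\delta_i$ an amount

$$\lesssim\eta Z'+\sqrt{N'r^2H^2\,U\log(2M/r)}\lesssim\eta Z'+\eta^{-1}r^{1/4}\sqrt{\Lambda ZZ'}.$$

There are at most $\Lambda$ values of $H$, and $r\le\sigma^{20}$. Summing over the classes gives $\mathbb E\,\delta_i\lesssim\sigma^2Z+\sigma^3\Lambda Z\lesssim\sigma^2Z$. □

**Proposition 3:** With probability at least $1-\sigma^9$,
$$\sum_e\min\{1,B_e\}\max_ib_{i,e}\le2\sigma BZ.$$

*Proof:* Each $b_{i,e}$ has mean at most $\sigma B_e$, and the variances over one sweep sum to at most $\sigma^{20}B_e$. Hence $\mathbb E\max_i(b_{i,e}-\sigma B_e)_+\le\sigma^{10}\sqrt{B_e}$. Multiply by $\min\{1,B_e\}\le\sqrt{B_e}$, sum over $e$, and apply Markov's inequality. □

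**Proof of Lemma 1:** With probability at least $1-C\sqrt\sigma$, the event of Proposition 3 holds and the sum of $\delta_i$ over one sweep is at most $\sqrt\sigma Z$. Assume both.

*Step 1: the bound (4).* The cost falls by at most $\kappa^2Z$ in total. Use (A3), the Cauchy–Schwarz inequality and $\|\Delta\|_1^2\le|\mathcal L_w|\,\|\Delta\|^2$ to obtain

$$\sum g_w\le\frac{\kappa kZ}{\sqrt{\theta k}},\qquad\sum_i\|\zeta_i\|_1\le\frac{\kappa kZ\sqrt B\,\sigma^{-10}}{\sqrt{\theta k}}.$$

Both are $\lesssim k\sigma BZ$. Over one sweep, $\sum_iv^\pm_{i,e}$ is at most the flow on $e$ at the start or end of that sweep. It is therefore at most $\min\{1,B_e\}$. Also $v_i^\pm\le b_i$. Proposition 3 now gives

$$\sum_i\|v_i^\pm\|^2\le\sum_i\langle v_i^\pm,b_i\rangle\le2k\sigma BZ.\tag{8}$$

*Step 2: old and new flows are nearly shortest.* Let $\ell^w$ be the true lengths just before $w$ is updated. The $\ell^w$-length of its old flow is $r_w\lambda_w(\ell^w)+g_w$. The new flow is no longer, because $D$ is convex and does not increase.

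If $w$ is in block $i$, then $|\ell^w-\ell_i|\le\kappa y_i$ on ordinary links, and $0\le\ell_i-\ell^w\le\kappa$ on popular links. Summing over the small pairs of the block gives

$$\langle\ell_i,v_i^\pm\rangle\le G_i(\ell_i)+\varepsilon_i,$$

where
$$\varepsilon_i=\sum_{w\text{ in block }i}g_w+2\kappa\sum_{e\text{ ordinary}}y_{i,e}b_{i,e}+\kappa\sum_{e\text{ popular}}(v^-_{i,e}+v^+_{i,e}).$$

On ordinary links $b_{i,e}\le\sigma^{-1/2}$. Together with (4), (8) and the count of popular links, this yields $\sum_i\varepsilon_i\lesssim k\sqrt\sigma BZ$.

For every $\ell\in\mathcal V$ we also have $\langle\ell,v_i^\pm\rangle\ge G_i(\ell)$. Hence, for any two blocks $i$ and $j$,

$$\begin{aligned}\langle\ell_j-\ell_i,\ v_j^+-v_i^-\rangle&\le\big[G_j(\ell_j)-G_j(\ell_i)\big]-\big[G_i(\ell_j)-G_i(\ell_i)\big]+\varepsilon_i+\varepsilon_j\\&\le2\delta_i+2\delta_j+\varepsilon_i+\varepsilon_j.\end{aligned}\tag{9}$$

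*Step 3: strong convexity.* Differences of the $\ell_i$ vanish on popular links, so restrict all vectors and $D$ to the ordinary links. Let $F_i$ be the flow at the start of block $i$. Adding the inequalities
$$\langle\ell_j,F_{j+1}-F_j\rangle\ge D(F_{j+1})-D(F_j)-\tfrac\kappa2\|F_{j+1}-F_j\|^2$$
and using $D_e''\ge1$ gives, for $i+u<I$,

$$\frac{\|\ell_{i+u}-\ell_i\|^2}{2\kappa^2}\le\frac{\|F_{i+u}-F_i\|^2}{2}\le\sum_{j=i}^{i+u-1}\Big(\langle\ell_j-\ell_i,F_{j+1}-F_j\rangle+\frac\kappa2\|F_{j+1}-F_j\|^2\Big).$$

Up to a vector bounded coordinatewise by $\zeta_j$,
$$F_{j+1}-F_j=(v_j^+-v_i^-)-(v_j^--v_i^-).$$
Since all flows are at most one, $\|F_{j+1}-F_j\|^2\lesssim\|v_j^+\|^2+\|v_j^-\|^2+\|\zeta_j\|_1$. Substitute these two facts, apply (9) and (4), and sum over $i<I-u$. The result is (5) without the $u$ values of $i$ that wrap around.

By (3), restoring those values changes the left side by $\lesssim uZ$. It changes each of the $u$ inner sums by $\lesssim Z$, because $u$ consecutive blocks meet at most two sweeps. As $k\sqrt\sigma\ge1$, the last term of (5) absorbs these changes. □

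*Additional Notation for Lemma 3:* From here on the notation is local, and implied constants are absolute. Write $|z|_{\mathbb T}$ for the distance from $z$ to the nearest integer. A *box* of width $t$ is a uniform random variable on $[-t/2,t/2]$, and all boxes are independent. Let $\psi(F)=(1-F)^{-2}$ on $[0,1/2]$, extended to a bounded nondecreasing function with three bounded derivatives. Lengths are computed with $\psi$ until property (a) is verified.

A *rotor* with parameters $(Q,\nu,\tau)$ is a random stage of $b$ single links. Here $\nu$ is a positive integer. Put
$$\delta=\frac{\nu-\tau}{N},\qquad u=Q\tau,\qquad d=\frac{u}{N\delta}.$$
We require
$$32\le Q\le b,\qquad N^{-1/10}\le u\le1,\qquad\delta\le8/Q,\qquad\nu\le8N/b.$$
Identify the links with $b$ equal arcs of $\mathbb R/\mathbb Z$. The path $X_i$ takes the arc containing $\phi+i\delta+V_i$. The phase $\phi$ is uniform, and each $V_i$ is a sum of three boxes, of widths $\delta$, $1/Q$ and $1/Q$.

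Put $z_a=(a+\frac12)\delta-\frac\tau2$. Modulo one,

$$z_{-N-1-a}\equiv-z_a,\qquad z_{nN+a'}\equiv(a'+\tfrac12)\delta-(n+\tfrac12)\tau.\tag{10}$$

Let $p$ be the density modulo one of a sum of eight boxes: one each of widths $\delta$ and $\tau$, two of width $1/b$, and four of width $1/Q$. It is even and nonincreasing in $|z|_{\mathbb T}$. It vanishes for $|z|_{\mathbb T}\ge\delta/2+3.5/Q$, and $|p''|\le4Q^3$.

Also $p(z_0)\ge Q/16$. To see this, let $t=\max\{\delta,\tau\}\le8/Q$, so that $|z_0|\le t/2$. The sum $W$ of the other seven boxes is symmetric, unimodal and supported in $[-4/Q,4/Q]$. Hence $p(t/2)=\Pr(0\le W\le t)/t\ge\min\{1/(2t),Q/8\}$.

**Proposition 4:** Let $X_{i-N},\dots,X_{i-1}$ each carry flow $r$. For $a\notin[-N,-1]$, the expected length of $X_{i+a}$ in a rotor is a constant minus $\rho\,\Phi(z_a)$. For $a\in[-N,-1]$, it exceeds that expression by $\gtrsim r$. Here
$$\Phi=Ad\,p/Q+\chi,$$
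where $A$ lies between two positive absolute constants. The function $\chi$ is even and 1-periodic, and $|\chi^{(m)}|\lesssim udQ^m$ for $m=0,1,2$.

The *excess* $\Xi(a)=\Phi(z_0)-\Phi(z_a)$ satisfies:

(i) $-\Xi(a)\lesssim d\,(u+Q^2\delta^2)$.

(ii) $-\Xi(a)\lesssim Qu\,(u+Q\delta^2)\,|a|/N$.

(iii) $\Xi(a)\gtrsim d$, if $u$ is sufficiently small and $|z_a|_{\mathbb T}\ge\delta/2+3.5/Q$.

*Proof:* Let $x$ be the center of the arc taken by $X_{i+a}$, measured from $\phi+i\delta$. Then $x$ is $a\delta+V_{i+a}$ plus an independent box of width $1/b$.

Suppose first that $a\notin[-N,-1]$. Given $x$, the flow $F$ on that arc is $r$ times a sum of independent Bernoulli variables with means $\pi(x+l\delta)$, $l=1,\dots,N$. Here $b\pi$ is the density modulo one of a sum of boxes of widths $\delta$, $1/b$, $1/Q$ and $1/Q$.

Since $N\delta=\nu-\tau$, every 1-periodic function $\varphi$ satisfies

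$$\sum_{l=1}^N\int_{x+l\delta-\delta/2}^{x+l\delta+\delta/2}\varphi=\nu\int_0^1\varphi-\int_{z-\tau/2}^{z+\tau/2}\varphi,\qquad z=x+\frac{\delta-\tau}2.\tag{11}$$

The conditional mean of $F$ is therefore $\mu-\rho d\,q(z)/Q$. Here $\mu=\rho\nu/(N\delta)\le1/4$, and $q\le Q$ is the density for boxes of widths $\tau$, $1/b$, $1/Q$ and $1/Q$. The third absolute central moment of $F$ is $O(r^{3/2})$. Taylor's formula gives

$$\mathbb E[\psi(F)\mid x]=\psi(\mu)-\psi'(\mu)\,\rho d\,\frac{q(z)}Q+\frac{\psi''(\mu)}2\operatorname{Var}(F\mid x)+O(\rho^2d^2+r^{3/2}).$$

Average this over the box of width $\delta$ in $x$. By (11) with $\varphi=\pi(1-\pi)\le Q/b$, the variance becomes a constant plus $O(r\rho d)$. All the error terms are $O(\rho ud)$, because $d\le2u$, $\rho d\ge ur/8$ and $\sqrt r\le u^2$.

Now average over the other three boxes in $x$. The main term becomes $-\psi'(\mu)\rho d\,p(z_a)/Q$. The two boxes of width $1/Q$ give the derivative bounds on the remainder $\chi$. The reflection $l\mapsto N+1-l$ shows that the conditional law of $F$ is even in $z$, so $\chi$ is even.

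If $a\in[-N,-1]$, one Bernoulli variable is replaced by the constant 1. Since $\pi\le3/4$, this raises the expected length by $\gtrsim r$.

Part (i) follows from $p(0)-p(z_0)\lesssim Q^3(\tau^2+\delta^2)$ and the bound on $\chi$. Part (iii) follows from $p(z_0)\ge Q/16$ and $p(z_a)=0$.

If $\delta|a|\ge1/4$, then (ii) follows from (i). Otherwise $|z_a|<1/2$, and $p(z_a)>p(z_0)$ requires $|z_a|<|z_0|$. This forces $\tau>2\delta$, so $|z_0|\le\tau/2$ and $p(z_a)-p(z_0)\lesssim Q^3\tau\delta|a|$. The remainder $\chi$ changes by $\lesssim udQ\delta|a|$. Both contributions to $-\Xi(a)$ are $\lesssim Qu^2|a|/N$. □

**Proof of Lemma 3:** The constants are chosen in this order: a large integer $n_0$, a small $\eta>0$, a large power of two $b_0$, and a large $k_0$. For $0\le j\le\log_2N-2$, put

$$Q_j=\min\{b,8N/2^j\},\qquad\xi=\Big(\sum_jQ_j^{-1/2}\Big)^{-1},\qquad\gamma=\eta^{3/5}\xi.$$

Then $\min\{1,\sqrt b/\log k\}\lesssim\xi\le6$. Draw the $h$ stages independently from three kinds, each kind having probability $1/3$.

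- *Cascade.* Choose $j$ with probability $\xi Q_j^{-1/2}$. Use the rotor with $Q=Q_j$, $\nu=8N/(2^jQ_j)$ and $u=u_j=\eta\xi Q_j^{-1/2}$. Then $4\le2^jQ_j\delta_j\le8$ and $\sum_ju_j=\eta$.
- *Guard.* Use the rotor with $Q=32$, $\nu=1$ and $\tau$ uniform in $[\gamma,2\gamma]$.
- *Ramp.* Half of the branches have two links and half have one. Independently for each $i$, the path $X_i$ takes the two-link half with probability $\frac12-\beta i/(kN)$, and then a uniform branch in its half. The small number $\beta$ is chosen in Step 4.

*Step 1: the cascade.* The probability of choosing $j$, multiplied by $Q_ju_j$, equals $\eta\xi^2$. Multiplied by $d_j$, it is of order $\eta\xi^22^j/N$. Also $\sum_jQ_j\delta_j^2\lesssim1/b$. By (i) and (ii), the negative excesses of the cascade have weighted total

$$\lesssim\min\big\{\eta^2\xi^3,\ \ \eta\xi^2(\eta+1/b)\,|a|/N\big\}.\tag{12}$$

Write $a=nN+a'$ with $-N/2\le a'<N/2$. Suppose $0\le n\le n_0$ and $a'\notin\{-1,0\}$. Choose $j$ with $2^j\le|a'+\frac12|-\frac12<2^{j+1}$. Then
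$$\frac{\delta_j}2+\frac4{Q_j}\le\delta_j\,|a'+\tfrac12|\le\frac12,\qquad(n+\tfrac12)\tau_j\le\frac1{2Q_j}.$$
By (10), part (iii) applies. This value of $j$ contributes a weighted excess

$$\gtrsim\eta\xi^2|a'|/N.\tag{13}$$

*Step 2: the guard.* Here $p$ is a cubic B-spline with knot spacing $1/32$, convolved with very narrow boxes. Thus $-p''\gtrsim1$ on $[-1/100,1/100]$. The even function $\chi$ has $|\chi''|\lesssim\gamma^2$. It follows that $-\Phi''\gtrsim\gamma$ on that interval, and that

$$\Phi(0)-\Phi(z)\ \text{ is of order }\ \gamma\,|z|_{\mathbb T}^2\quad\text{for all }z.\tag{14}$$

By (14) and (ii), $-\Xi(a)\lesssim\min\{\gamma^3,\ \gamma^2|a|/N\}$.

*Step 3: the combined excess.* Let $\bar\Xi(a)$ be the mean excess of the two kinds of rotor. There are four cases.

1. *$n=0$ and $a\notin\{-1,0\}$.* The gain (13) dominates both losses, since $\gamma^2=\eta^{6/5}\xi^2$. Thus $\bar\Xi(a)\gtrsim\eta\xi^2|a|/N$.

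2. *$1\le n\le n_0$ and $|a'|>\gamma N/4$.* The gain (13) is $\gtrsim\eta^{8/5}\xi^3$. The losses are $\lesssim\gamma^3+\eta^2\xi^3\lesssim\eta^{9/5}\xi^3$. Thus $\bar\Xi(a)\gtrsim\gamma^3$.

3. *$1\le n\le n_0$ and $|a'|\le\gamma N/4$.* For the guard, (10) gives $|z_0|\le\tau/2$ and $\tau\le|z_a|_{\mathbb T}\le1/100$. By concavity its excess is $\gtrsim\gamma^3$, which dominates (12).

4. *$n>n_0$.* As the guard's $\tau$ varies, $z_a$ is uniform on an interval of length at least $n\gamma$. By (14) and the choice of $n_0$, its mean excess is $\gtrsim\gamma\min\{n^2\gamma^2,1\}$. This also dominates (12).

Since $\gamma\gtrsim\eta^{3/5}/\log k$, there is a constant $c_1>0$ such that, for large $k$,

$$\bar\Xi(a)\ge c_1\gamma a/(kN)\qquad(1\le a\le2kN).\tag{15}$$

By (10), $\bar\Xi(-N-1-a)=\bar\Xi(a)$. Hence $\bar\Xi(a)\ge0$ for every negative $a$ other than $-1$ and $-N$. At those two values, (ii) bounds the loss by $O(\gamma^2/N)$. Both lie in $[-N,-1]$, where Proposition 4 supplies an extra length $\gtrsim r=\rho b/N$, which outweighs that loss. So in the rotors, no earlier path has smaller expected length than $X_i$.

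*Step 4: the ramp.* For small $\beta$ and large $k$, the expected length of a two-link branch exceeds that of a one-link branch by an amount in $[1/2,2]$. The expected length of $X_{i+a}$ minus that of $X_i$ is therefore $-\beta a/(kN)$ times this amount, plus a nonnegative term if $a\in[-N,-1]$.

Take $\beta$ to be a small constant multiple of $\rho\gamma$. For $a>0$, the loss in the ramp is covered by (15). For $a<0$, the ramp gives a gain. In a random stage, the expected length of $X_{i+a}$ thus exceeds that of $X_i$ by at least $2\Gamma|a|/(kN)$, provided the constant in $\Gamma$ is small enough.

*Step 5: concentration.* The required margins are at least $N^{-3/2}$ for large $k$. There are $N^4$ independent stages with bounded lengths, and $O(k^2N^2)$ comparisons. By Hoeffding's inequality, (b) holds with probability tending to one.

Given the parameters and phase of a stage, each link flow is a sum of $N$ independent terms in $[0,r]$, with mean at most $1/4$. It exceeds $1/2$ with probability at most $e^{-\Omega(N/b^2)}$. So (a) also holds with probability tending to one, and then $\psi$ gives the true lengths.

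For the last sentence of the lemma, omit the cascade and let $\gamma$ be a small constant. Only multiples of $N$ occur as values of $a$. After the reflection (10), all nonzero multiples except $-N$ fall under Case 3 or Case 4, where the guard alone supplies the gain. The value $-N$ is handled as in Step 3. Steps 4 and 5 are unchanged. □

## REFERENCES

[1] J. K. Antonio, W. K. Tsai and G. M. Huang, "Time complexity of a path-formulated optimal routing algorithm," Tech. Rep., School of Electrical Engineering, Purdue University, Oct. 1992.

[2] W. K. Tsai, J. K. Antonio and G. M. Huang, "Complexity of gradient projection method for optimal routing in data networks," *IEEE/ACM Trans. Networking*, vol. 7, 1999.

[3] D. P. Bertsekas and R. G. Gallager, *Data Networks*. Prentice-Hall, 1987.

[4] R. Jayakrishnan, W. K. Tsai, J. N. Prashker and S. Rajadhyaksha, "A faster path-based algorithm for traffic assignment," *Transportation Research Record*, no. 1443, 1994.

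[5] D. P. Bertsekas and E. M. Gafni, "Projection methods for variational inequalities with application to the traffic assignment problem," *Math. Programming Study*, vol. 17, 1982.

[6] A. Beck and L. Tetruashvili, "On the convergence of block coordinate descent type methods," *SIAM J. Optim.*, vol. 23, 2013.

[7] A. Beck, E. Pauwels and S. Sabach, "The cyclic block conditional gradient method for convex optimization problems," *SIAM J. Optim.*, vol. 25, 2015.

[8] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Programming*, vol. 185, 2021.

[9] S. Lacoste-Julien, M. Jaggi, M. Schmidt and P. Pletscher, "Block-coordinate Frank–Wolfe optimization for structural SVMs," *Proc. ICML*, 2013.

[10] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," *Numer. Math.*, vol. 135, 2017.

[11] S. Shalev-Shwartz and T. Zhang, "Stochastic dual coordinate ascent methods for regularized loss minimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

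[12] I. Safran and O. Shamir, "How good is SGD with random shuffling?" *Proc. COLT*, 2020.

[13] C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré, "Stochastic optimization under power-law spectra: tight bounds and shuffling analysis," arXiv:2609.36271, 2026.

[14] T. Radzik, "Fast deterministic approximation for the multicommodity flow problem," *Math. Programming*, vol. 78, 1997.

[15] B. Awerbuch, R. Khandekar and S. Rao, "Distributed algorithms for multicommodity flow problems via approximate steepest descent framework," *ACM Trans. Algorithms*, vol. 9, 2012.

[16] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, 2002.

[17] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, vol. 95, 1985.
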